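# Calibrating the Exact Language Model Posterior from Finitely Many Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be made more factual by conditioning it on a high verifier score and calibrating the score threshold. Emmenegger et al. (2026) prove finite-sample risk control for a particle approximation of this posterior. For the posterior itself, their guarantee requires the number of particles to diverge, and it can fail at every finite particle count. We obtain finite-sample risk control for the exact posterior, which implies their guarantee for every test-time particle count. If $\beta$ is the prior mass on abstention, our first rule uses on average fewer than $1/\beta$ generations and $\log(1/\beta)$ labels per prompt, and needs no monotone envelope. Its unused risk budget is minimax optimal up to a factor of order $\sqrt{\log\log(1/\beta)}$. Our second rule is valid for any fixed number $M$ of particles. We determine the minimax unused budget in that setting too, up to a polylogarithmic change in the number of prompts. With enough prompts, about $\log(1/\varepsilon)/(2\sqrt\beta)$ particles are necessary and sufficient to leave only $\varepsilon$ unused.

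## 1 Introduction

Conformal methods turn an unreliable confidence score into a bound on how often a language model says something false. One way to use the score is to delete doubtful claims from a finished response (Mohri and Hashimoto, 2024). Emmenegger, Olausson, Solar-Lezama and Podimata (2026), henceforth EOSP, use it to change the sampling distribution. They add an abstention response of mass $\beta$ to the model and condition on a score of at least $\tau$. This defines a *posterior* $p^\tau$.

The normalizing constant of $p^\tau$ is unknown and depends on the prompt. EOSP therefore replace the model by the empirical distribution of $M$ sampled completions, or *particles*. Their main result (their Theorem 3.2) controls the risk of the resulting *empirical* posterior. It transfers to $p^\tau$, the distribution that rejection sampling produces, only as $M\to\infty$. The difference matters: at their experimental values $M=20$ and $\beta=0.1$, a target of $0.25$ can give a posterior risk above $0.30$ (Section 4). Their rule also replaces each loss curve by a monotone envelope, whose cost is assessed only experimentally.

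This leaves a basic question: *Can **finitely many** particles calibrate the **exact** posterior, and how many are needed to do so without wasting the risk budget?*

We construct thresholds $\hat\tau$ for which exchangeability of the prompts gives

$$
\mathbb E\big[\ell(x_{\rm test},y_{\rm test})\big]\le\alpha,\qquad y_{\rm test}\sim p^{\hat\tau}(\cdot\mid x_{\rm test}),\tag{1}
$$

at every sample size, and we prove nearly matching lower bounds on their cost.

### 1.1 Roadmap and Contributions

**Modeling.** Section 2 shows that (1) implies the guarantee of EOSP. It also defines the *slack* of a rule, the expected part of the risk budget that the rule leaves unused.

**Calibration.** Section 3 gives two rules satisfying (1). The first draws a geometric number of particles per prompt (Theorem 3.1). The second uses the same $n\times M$ particles as EOSP, for any $M$ (Theorem 3.2). Both label only a logarithmic number of particles per prompt, on average.

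**Optimality.** Theorem 3.3 shows that both rules have nearly minimax slack. The two sampling designs behave very differently. For instance, when $n=M=1/\beta\to\infty$, the best slack with a fixed budget is $\exp(-(2+o(1))\sqrt{\log n})$. A random budget of smaller mean achieves $n^{-1/2+o(1)}$.

**Examples.** Section 4 exhibits two instances on which the earlier rule respectively violates (1) and abstains needlessly.

## 2 Preliminaries and Modeling

### 2.1 The Posterior and Its Risk

Fix $\alpha,\beta\in(0,1)$. A completion $y\sim p_{\rm LLM}(\cdot\mid x)$ has a score $S(y\mid x)\in[0,1]$ and a loss $\ell(x,y)\in[0,1]$. Any randomness of the scorer is treated as part of $y$. The response $\texttt{abstain}$ has score $1$ and loss $0$. The posterior of EOSP is

$$
p^\tau(y\mid x)\ \propto\ \big[(1-\beta)\,p_{\rm LLM}(y\mid x)+\beta\,\delta_{\texttt{abstain}}(y)\big]\,\mathbf 1\{S(y\mid x)\ge\tau\},\qquad\tau\in[0,1].
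$$

We assume that the prompts $x_1,\dots,x_n,x_{n+1}=x_{\rm test}$ are exchangeable, and that all draws from the model are independent given the prompts. We also assume that for each $x$ the score of a model completion has no atoms. EOSP arrange this by adding noise to the scores, and they use it in their asymptotic result. In particular, all sampled scores are almost surely distinct and lie in $(0,1)$, and $p^1$ always abstains.

Under $p_{\rm LLM}(\cdot\mid x)$, let $b_x(\tau)=\mathbb P(S\ge\tau)$ be the pass probability. Let $\mu_x(\tau)=\mathbb E[\ell\mid S\ge\tau]$, with $\mu_x(\tau)=0$ if $b_x(\tau)=0$. The posterior risk at prompt $x$ is

$$
R_x(\tau)=\mu_x(\tau)\,f\big(b_x(\tau)\big),\qquad f(b)=\frac{b}{b+\lambda},\qquad\lambda=\frac{\beta}{1-\beta}.\tag{2}
$$

The factor $f(b_x(\tau))$ is the probability of answering, and it is non-increasing in $\tau$. The risk need not be monotone.

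**Proposition 2.1 (The exact posterior dominates its approximations).** *Suppose $\hat\tau$ satisfies (1). Then the risk is also at most $\alpha$ for*

1. *the empirical posterior at $\hat\tau$ built from any number $M'\ge1$ of fresh particles, and*
2. *rejection sampling from $p^{\hat\tau}$ that abstains once any given cap on attempts is reached.*

*Proof.* Condition on $x_{\rm test}=x$ and $\hat\tau=\tau$. If $K$ of the $M'$ particles pass, the empirical posterior answers with probability $f(K/M')$, and its answer has mean loss $\mu_x(\tau)$. Since $f$ is concave, $\mu_x(\tau)\,\mathbb Ef(K/M')\le R_x(\tau)$. On shared draws, the capped sampler either abstains or agrees with the uncapped one. ∎

Item 1 with $M'=M$ is the conclusion of the main theorem of EOSP.

### 2.2 Validity and Slack

An *instance* consists of a prompt law, a model, a scorer and a loss. A *rule* knows $\alpha$ and $\beta$, observes the scores and losses of particles grouped by calibration prompt, and outputs a possibly randomized $\hat\tau$. It is *valid* if (1) holds on every instance.

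The rule $\hat\tau=1$ is valid and useless, so we also measure conservativeness. For i.i.d. prompts, put $R(\tau)=\mathbb E\,R_x(\tau)$ and

$$
\mathrm{Slack}=\mathbb E\big[(\alpha-R(\hat\tau))_+\,\mathbf 1\{\hat\tau>0\}\big].
$$

There is no charge at $\hat\tau=0$, where nothing is filtered. The positive part is inside the expectation, so a rule cannot offset overly strict thresholds with unsafe ones. Small slack also limits abstention. If $R(\hat\tau)\ge\alpha-\varepsilon$, then on every prompt we answer at least as often as the oracle threshold $\sup\{\tau:R(\tau)\ge\alpha-\varepsilon\}$.

Throughout, $C$ denotes a universal constant, and $c_\alpha,C_\alpha$ denote positive constants depending only on $\alpha$. Their values may change between lines.

## 3 Methodology: Calibrating the Exact Posterior

We first treat a random particle budget, then a fixed budget, and then the limits of both.

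Given particles $y_{i1},y_{i2},\dots$ for prompt $x_i$, define

$$
L_i(\tau)=\text{the loss of the first particle whose score is at least }\tau,
$$

with $L_i(\tau)=0$ if there is none. That particle is always a *record*, meaning that its score exceeds all earlier scores for the prompt. Labelling the records therefore determines the whole curve $L_i$.

Both of our rules turn each prompt into a path $B_i:[0,1]\to\{0,1\}$. They lower the threshold from $1$ until $k$ of the paths equal one:

$$
\mathrm{Cross}_k(B_1,\dots,B_n)=\max\Big\{\tau\in[0,1]:\sum_{i=1}^nB_i(\tau)\ge k\Big\},\qquad\max\emptyset=0.\tag{3}
$$

The paths are left-continuous step functions, so the maximum is attained.

**A random particle budget.** Sample from the mixture prior until the first abstention. The number $M_i$ of model completions then satisfies $\mathbb P(M_i\ge j)=(1-\beta)^j$. This one stream performs rejection sampling for all thresholds at once. Writing $b=b_{x_i}(\tau)$, we get

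$$
\mathbb E[L_i(\tau)\mid x_i]=\mu_{x_i}(\tau)\sum_{j\ge1}(1-\beta)^j(1-b)^{j-1}b=R_{x_i}(\tau).\tag{4}
$$

No normalizing constant has to be estimated.

> **Algorithm 1: Calibration with a geometric budget**
>
> 1. For each $i\in[n]$, draw $M_i$ as above and an independent $U_i\sim\mathrm{Unif}[0,1]$.
> 2. Draw and score $M_i$ particles from $p_{\rm LLM}(\cdot\mid x_i)$, and label the records.
> 3. Set $B_i(\tau)=\mathbf 1\{U_i<L_i(\tau)\}$. For binary losses this is just $L_i(\tau)$.
> 4. Return $\hat\tau=\mathrm{Cross}_k(B_1,\dots,B_n)$ with $k=\lfloor\alpha(n+1)\rfloor$.

**Theorem 3.1 (Finite-sample risk control for the exact posterior).** *For all $n\ge1$ and $\alpha,\beta\in(0,1)$, Algorithm 1 has the following properties.*

*(a) If $y_{\rm test}\sim p^{\hat\tau}(\cdot\mid x_{\rm test})$, then*

$$
\mathbb E[\ell(x_{\rm test},y_{\rm test})]\le\frac{\lfloor\alpha(n+1)\rfloor}{n+1}\le\alpha.
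$$

*(b) In expectation it uses $(1-\beta)/\beta$ generations and $\log(1/\beta)$ labels per prompt.*

*(c) For i.i.d. prompts,*

$$
\mathrm{Slack}\le C\sqrt{\frac{\log(2+\log(1/\beta))}{n}}.
$$

At $\beta=0.1$ the cost is $9$ generations and about $2.3$ labels per prompt. EOSP use $20$ of each. The proof is in Appendix A.1. It needs no monotonicity, because a test path that vanishes at the crossing point has no effect on where that point lies.

**A fixed particle budget.** Now suppose that each prompt has exactly $M$ particles, of which $K_i(\tau)$ pass. The mean of any function of $K_i(\tau)$ is a polynomial in the pass probability, so an unbiased estimate like (4) is impossible. We approximate $f$ from below by a polynomial instead. Let

$$
\rho=\frac{1-\sqrt\beta}{1+\sqrt\beta},\qquad w_m(b)=\binom Mmb^m(1-b)^{M-m}.
$$

For $0\le j\le M$, expand the Chebyshev polynomial $T_j$ as $T_j(1-2b)=\sum_{m=0}^MQ_j(m)\,w_m(b)$. For $0\le d\le M$, set

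$$
f_d(b)=2\sqrt\beta\sum_{j=1}^d\rho^j\big(1-T_j(1-2b)\big),\qquad g(m)=2\sqrt\beta\sum_{j=1}^d\rho^j\big(1-Q_j(m)\big).\tag{5}
$$

Then $g(0)=0$ and $\sum_mg(m)w_m=f_d$. Lemma A.3 shows that $0\le f-f_d\le2\rho^d$.

> **Algorithm 2: Calibration with a fixed budget $M$ and degree $d\le M$**
>
> 1. Set $V=\max\{1,\max_m|g(m)|\}$ and $\alpha'=\alpha-2\rho^d-V/\sqrt n$. If $\alpha'\le0$, return $\hat\tau=1$.
> 2. For each $i\in[n]$, draw and score $M$ particles, label the records, and draw $U_i\sim\mathrm{Unif}[0,1]$.
> 3. Set $B_i(\tau)=\mathbf 1\big\{U_i<\tfrac12+g(K_i(\tau))L_i(\tau)/(2V)\big\}$.
> 4. Return $\hat\tau=\mathrm{Cross}_k(B_1,\dots,B_n)$ with $k=\lfloor q(n+1)\rfloor$ and $q=\tfrac12+\alpha'/(2V)$.

A higher degree reduces the bias but can increase $V$. The balance is governed by

$$
I(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t)=\sup_{\theta\ge0}\,(t\theta-\log\cosh\theta),\qquad t\in[0,1].
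$$

This function is convex and increasing, with $I(t)\ge t^2/2$ and $I(t)=t^2/2+O(t^4)$. For real $n\ge1$, define

$$
D(n)=\max\big\{d\in\{0,\dots,M\}:\ 2M\,I(d/M)\le\log n\big\},\qquad\mathcal E(n)=n^{-1/2}+\rho^{D(n)}.
$$

**Theorem 3.2 (Risk control with any fixed number of particles).** *Algorithm 2 satisfies (1) for all $n,M\ge1$ and $0\le d\le M$. Moreover, let*

$$
\Lambda=\log(3nM),\qquad n'=\max\{1,n/\Lambda^4\},\qquad d=\min\{D(n'),\lceil\Lambda/\sqrt\beta\rceil\}.
$$

*Then for i.i.d. prompts, $\mathrm{Slack}\le C\,\mathcal E(n')$.*

The proof is in Appendix A.2.

**Limits of calibration.** The next result applies to every valid rule, including rules that label all their particles.

**Theorem 3.3 (Lower bounds).** *Let $\beta\le(1-\alpha)/2$, and consider a valid rule with $n$ calibration prompts.*

*(a) Suppose that on every instance the rule draws at most $T$ particles in expectation, allocated adaptively in any way. Then on some i.i.d. instance,*

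$$
\mathrm{Slack}\ge\frac{c_\alpha}{\sqrt{\min\{n,\,1+\beta T\}}}.
$$

*(b) Suppose that it draws at most $M$ particles for each prompt. Then on some i.i.d. instance, $\mathrm{Slack}\ge c_\alpha\,\mathcal E(n)$.*

The proof is in Appendix A.3. Some restriction on $\beta$ is needed, since $\hat\tau=0$ is valid when $\beta\ge1-\alpha$.

By part (a), a small worst-case slack $\varepsilon$ requires order $\varepsilon^{-2}$ prompts and $(\beta\varepsilon^2)^{-1}$ generations. Algorithm 1 attains both at once, up to the factor $\log(2+\log(1/\beta))$.

For fixed budgets, let $\mathrm{Slack}^\star$ be the infimum, over valid rules with $n$ prompts and $M$ particles each, of the worst-case slack. Theorems 3.2 and 3.3(b) give

$$
c_\alpha\,\mathcal E(n)\ \le\ \mathrm{Slack}^\star\ \le\ C\,\mathcal E(n').\tag{6}
$$

**Corollary 3.4 (Sharp particle complexity).** *Fix $\alpha$, and let $\beta\le(1-\alpha)/2$.*

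*(a) For every $M$ and $\beta$, and all sufficiently large $n$,*

$$
c_\alpha\,\rho^M\le\mathrm{Slack}^\star\le C\rho^M.
$$

*With unlimited prompts, the least $M$ that allows slack $\varepsilon\in(0,1)$ is therefore $\big(\log(1/\varepsilon)+O_\alpha(1)\big)/\log(1/\rho)$. Here $\log(1/\rho)\sim2\sqrt\beta$ as $\beta\to0$.*

*(b) Suppose that $n\to\infty$, $\beta\to0$, $M\beta\log n\to\infty$, $\log n=o(M)$ and $\log\log M=o(\log n)$. Then*

$$
\log\frac1{\mathrm{Slack}^\star}=(1+o(1))\,\min\Big\{\tfrac12\log n,\ 2\sqrt{M\beta\log n}\Big\}.
$$

In the regime of (b), a fixed budget reaches the rate $n^{-1/2+o(1)}$ if and only if $M\ge(1-o(1))\log n/(16\beta)$.

## 4 Worked Examples

We compare analytically with the rule of EOSP. Let $\hat H_i(\tau)$ be the risk of the empirical posterior on the $M$ particles of prompt $i$, and let $\bar H_i(\tau)=\sup_{\tau'\ge\tau}\hat H_i(\tau')$. Their threshold is

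$$
\hat\tau_{\rm E}=\inf\Big\{\tau:1+\sum_{i\le n}\bar H_i(\tau)\le\alpha(n+1)\Big\}.
$$

Write $F_M(b)=\sum_mf(m/M)\,w_m(b)$. This function increases strictly from $0$ to $1-\beta$.

### 4.1 Validity

Take a single prompt whose completions have uniform scores and loss $1$, and let $\alpha<1-\beta$. Then $\bar H_i(\tau)=f(K_i(\tau)/M)$, which has mean $F_M(1-\tau)$. By the law of large numbers, the posterior risk at $\hat\tau_{\rm E}$ tends to $f(F_M^{-1}(\alpha))$ as $n\to\infty$.

Strict concavity of $f$ makes this limit exceed $\alpha$ for every finite $M$. So (1) is strictly stronger than the guarantee for the empirical posterior. Since $F_M(b)\le Mb$, the limit is at least $f(\alpha/M)$, which tends to $1$ as $\beta\to0$. For $M=20$ and $\beta=0.1$, we have $F_M(1/21)\approx0.241$ and $f(1/21)=0.3$, which gives the figure in the introduction.

### 4.2 Utility

Fix $0<h<\alpha/3$ and let the prompts be i.i.d. uniform on $[0,1]$. A completion carries a uniform variable $W$, has score $(1-h)x+hW$, and has loss $\mathbf 1\{W>1-h\}$.

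At any $\tau$, outside a set of prompts of probability at most $h/(1-h)$, either all completions pass or none do. Hence $R(\tau)\le3h<\alpha$ for all $\tau$. By Lemma A.2, Algorithm 1 returns $0$ with probability tending to one, so its answer rate tends to $1-\beta$.

For $x\ge\tau/(1-h)$, however, some threshold above $\tau$ keeps exactly the incorrect particles. Thus $\mathbb E\bar H_i(\tau)\ge(1-\tau/(1-h))F_M(h)$, and almost surely

$$
\liminf_{n\to\infty}\hat\tau_{\rm E}\ge(1-h)\big(1-\alpha/F_M(h)\big).
$$

The answer rate at $\tau$ is at most $(1-\tau)/(1-h)$. The limiting answer rate at $\hat\tau_{\rm E}$ is therefore at most $\alpha/F_M(h)+h/(1-h)$. Letting $M\to\infty$, then $\beta\to0$, then $h\to0$, this bound tends to $\alpha$, while the answer rate of Algorithm 1 tends to $1$.

## 5 Related Work

**Conformal risk control.** The posterior family, the abstention mass and the calibration problem are due to EOSP. Comparing with an oracle that sees the test point is the standard argument of Angelopoulos et al. (2024), whose monotone rule was improved by Bai and Ramdas (2026). Non-monotone losses are treated through stability by Angelopoulos (2026) and through concentration by Aldirawi et al. (2026). Prinster et al. (2026) search from the safe end, as (3) does. Hegazy et al. (2026) develop an alternative to envelopes for generator–verifier loops. These guarantees start from observable loss curves or likelihood ratios. Our subject is how to obtain suitable curves for $p^\tau$ from finitely many particles, and at what cost. The crossing rule is a tool for that purpose.

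**Evaluating repeated sampling.** Random truncation is a classical way to remove bias (McLeish, 2011; Rhee and Glynn, 2015), and the logarithmic count of records is also classical (Rényi, 1962). Liu et al. (2026) obtain logarithmic label costs for best-of-$N$ curves, and arXiv:2612.50708 studies unbiased estimation of pass@$k$ curves.

Our $f$ is a geometric average of the pass@$N$ functions $1-(1-b)^N$. Singh and Singh (2026) show that fixed budgets only partially identify their population averages. The closest precursor of our fixed-budget results is arXiv:2612.08876, which estimates pass@$N$ by Chebyshev truncation and proves lower bounds by moment matching. The scale $M\approx\beta^{-1/2}$ is the counterpart of the barrier $N\approx M^2$ found there. These papers concern estimation, whereas (1) requires exact validity at a data-dependent threshold.

**Polynomial methods for mixtures.** Pairing a polynomial estimator with a two-prior lower bound is a well-known strategy (Wu and Yang, 2019). Our use of analytic functions to build the priors is inspired by Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019). Lemma A.4 starts from a generating function of Vinayak et al. (2019), who prove $|Q_j(m)|\le(M+1)e^{j^2/M}$. The estimator in arXiv:2612.08876 has coefficients bounded by $4e^{2d^2/M}$. We need the smaller exponent $MI(j/M)\approx j^2/(2M)$, because that is the one that meets our lower bound.

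## 6 Discussion: Limitations & Future Directions

**Remaining gaps.** We do not know whether the iterated logarithm in Theorem 3.1 or the change from $n$ to $n'$ in (6) can be removed. We have not optimized the dependence on $\alpha$, and we do not claim that the label count is optimal.

**Scope of the guarantees.** As in EOSP, validity is marginal over the calibration data and the test prompt. The slack bounds also assume independent prompts. The lower bounds cover rules that see only scores and losses, and access to the text or to model internals may help.

**Practical performance.** We report no experiments. Our rules reduce each prompt to one bit per threshold, so on benign instances their thresholds may vary more than $\hat\tau_{\rm E}$. The margin in Algorithm 2 can also be substantial at small $n$, which favors Algorithm 1 whenever variable batch sizes are acceptable.

## A Deferred Proofs from Section 3

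### A.1 Proof of Theorem 3.1 (Random Budget)

A *path* is a left-continuous function $B:[0,1]\to\{0,1\}$ with finitely many jumps. In both algorithms, $B_i$ can jump only at the scores of prompt $i$. So almost surely no two paths share a jump, and each fixed $\tau$ is a jump with probability zero.

**Lemma A.1 (Crossing).** *Let $B_1,\dots,B_{n+1}$ be exchangeable paths, no two of which share a jump. Let $k\ge0$ be an integer, $N=\sum_{i=1}^{n+1}B_i$, and $\hat\tau=\mathrm{Cross}_k(B_1,\dots,B_n)$. Then*

$$
\mathbb E\,B_{n+1}(\hat\tau)\le\frac{\mathbb E\max\{k,N(1)\}}{n+1}.
$$

*Proof.* Let $\tau^\star=\mathrm{Cross}_k(B_1,\dots,B_{n+1})$, so that $\hat\tau\le\tau^\star$.

Suppose $B_{n+1}(\tau^\star)=0$. Then either $\tau^\star$ is feasible in (3) or both feasible sets are empty. In both cases $\hat\tau=\tau^\star$. Since paths are binary, it follows that $B_{n+1}(\hat\tau)\le B_{n+1}(\tau^\star)$ always.

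Next, $N(\tau^\star)\le\max\{k,N(1)\}$. This is clear if $\tau^\star=1$. Otherwise $N\le k-1$ on $(\tau^\star,1]$, and at most one path jumps at $\tau^\star$.

Finally, $\tau^\star$ is a symmetric function of the paths. Exchangeability gives $\mathbb EB_{n+1}(\tau^\star)=\mathbb EN(\tau^\star)/(n+1)$. ∎

**Lemma A.2 (Uniform deviation).** *Let $B_1,\dots,B_n$ be i.i.d. paths with at most $J$ jumps in expectation. Suppose each fixed point is a jump with probability zero. Then*

$$
\Gamma=\sup_\tau\Big|\frac1n\sum_{i\le n}B_i(\tau)-\mathbb EB_1(\tau)\Big|\quad\text{satisfies}\quad\mathbb E\,\Gamma\le C\sqrt{\frac{\log(2+J)}n}.
$$

*Proof.* The expected number of jumps in a set defines an atomless measure of mass at most $J$. For $u\in(0,1]$, cover $[0,1]$ by at most $1+J/u^2$ closed intervals of measure at most $u^2$. On each interval, the minimum and maximum of a path bracket its values, and they differ with probability at most $u^2$. So the maps $B\mapsto B(\tau)$ have $L_2$ bracketing number $N_{[\,]}(u)\le1+J/u^2$.

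For a class of functions bounded by one, the bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.2) states that

$$
\mathbb E\,\Gamma\le Cn^{-1/2}\int_0^1\sqrt{1+\log N_{[\,]}(u)}\,du.
$$

The integral is at most $C\sqrt{\log(2+J)}$. ∎

**Main proof of Theorem 3.1.**

*Step 1: Validity.* For the analysis only, run lines 1–3 of Algorithm 1 on $x_{n+1}$ with fresh randomness. The paths $B_1,\dots,B_{n+1}$ are exchangeable, and $N(1)=0$. Given the prompts, $B_{n+1}$ is independent of $\hat\tau$. By (4) and Lemma A.1,

$$
\mathbb E\,\ell(x_{\rm test},y_{\rm test})=\mathbb E\,R_{x_{n+1}}(\hat\tau)=\mathbb E\,B_{n+1}(\hat\tau)\le\frac k{n+1}.
$$

*Step 2: Cost.* We have $\mathbb EM_i=\sum_{j\ge1}(1-\beta)^j=(1-\beta)/\beta$. If particle $j$ is drawn, it is a record with probability $1/j$. The expected number of labels is therefore $\sum_{j\ge1}(1-\beta)^j/j=\log(1/\beta)$.

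*Step 3: Slack.* If $\hat\tau>0$, then $n^{-1}\sum_{i\le n}B_i(\hat\tau)\ge k/n\ge\alpha-1/n$. Since $\mathbb EB_1(\tau)=R(\tau)$ for each fixed $\tau$, this gives $\alpha-R(\hat\tau)\le1/n+\Gamma$. The paths jump only at record scores, so Lemma A.2 applies with $J=\log(1/\beta)$. ∎

### A.2 Proof of Theorem 3.2 (Fixed Budget)

Below, $\mathrm i$ denotes the imaginary unit.

**Lemma A.3 (Chebyshev expansion).** *For $b=(1-\cos\phi)/2$,*

$$
1-f(b)=\sqrt\beta\,\sum_{j\in\mathbb Z}\rho^{|j|}e^{\mathrm ij\phi}.\tag{7}
$$

*Consequently $0\le f-f_d\le2\rho^d$ on $[0,1]$.*

*Proof.* Direct calculation gives $\lambda=(1-\rho)^2/(4\rho)$ and $\sqrt\beta=(1-\rho)/(1+\rho)$. Hence

$$
1-f(b)=\frac{(1-\rho)^2}{1-2\rho\cos\phi+\rho^2},
$$

and (7) is the Fourier series of the Poisson kernel. Subtracting (7) from its value at $\phi=0$ gives $f(b)=2\sqrt\beta\sum_{j\ge1}\rho^j(1-\cos j\phi)$, where $\cos j\phi=T_j(1-2b)$. The terms with $j>d$ are nonnegative, and their sum is at most $4\sqrt\beta\,\rho^{d+1}/(1-\rho)=2(1-\sqrt\beta)\rho^d$. ∎

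**Lemma A.4 (Coefficient bound).** *For $0\le j,m\le M$,*

$$
|Q_j(m)|\le15\,\big(1+j/\sqrt M\big)\,e^{MI(j/M)}.
$$

*Proof.* For all complex $u,v$,

$$
\sum_{m}Q_j(m)\binom Mmu^{2m}v^{2M-2m}=\frac12\sum_\pm(v\pm\mathrm iu)^{M+j}(v\mp\mathrm iu)^{M-j}.\tag{8}
$$

Indeed, both sides are homogeneous polynomials of degree $2M$, and both equal $\cos j\phi$ at $(u,v)=(\sin\frac\phi2,\cos\frac\phi2)$.

We have $|Q_j(0)|=|Q_j(M)|=1$, so assume $0<m<M$. Put $t=m/M$ and $s=2\sqrt{t(1-t)}$. Substitute $u=\sqrt t\,e^{\mathrm i\psi}$ and $v=\sqrt{1-t}$ in (8), so that $|v\pm\mathrm iu|^2=1\mp s\sin\psi$. Extracting the Fourier coefficient of $e^{2\mathrm im\psi}$, with $\psi$ uniform on $[-\pi,\pi]$, gives

$$
|Q_j(m)|\,w_m(t)\le\mathbb E_\psi\,h(s\sin\psi),\qquad h(r)=(1+r)^{\frac{M+j}2}(1-r)^{\frac{M-j}2}.
$$

On $[-1,1]$, the function $\log h$ attains its maximum $MI(j/M)$ at $r=j/M$. Its second derivative is at most $-M/8$. Therefore

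$$
h(r)\le e^{MI(j/M)}\,e^{-M(r-j/M)^2/16}.
$$

We also have $w_m(t)\ge(8Mt(1-t))^{-1/2}$ (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7). With $A=s\sqrt M$ and $a=j/\sqrt M$, these bounds give

$$
|Q_j(m)|\le\sqrt2\,e^{MI(j/M)}\,\Xi,\qquad\Xi=A\,\mathbb E_\psi\,e^{-(A\sin\psi-a)^2/16}.
$$

If $A\le4a$, then $\Xi\le4a$. Otherwise split the expectation in two.

- On $|A\sin\psi|\le A/2$, the density of $A\sin\psi$ is at most $2/(\pi\sqrt3A)$. This region contributes at most $8/\sqrt{3\pi}<3$ to $\Xi$.
- Elsewhere $|A\sin\psi-a|\ge A/4$. This region contributes at most $Ae^{-A^2/256}<7$.

So $\Xi\le\max\{4a,10\}$, which proves the claim. ∎

**Main proof of Theorem 3.2.** If $\alpha'\le0$, the rule always abstains. It is then valid, with slack $\alpha\le2\rho^d+V/\sqrt n$, so (10) below holds. In Steps 1 and 2 assume $\alpha'>0$.

*Step 1: Validity.* Let $\tilde R_x(\tau)=\mu_x(\tau)f_d(b_x(\tau))$. Lemma A.3 gives $0\le R_x-\tilde R_x\le2\rho^d$. Conditionally on $x_i$ and on the set of passing indices, $L_i(\tau)$ has mean $\mu_{x_i}(\tau)$ whenever that set is nonempty. Since $g(0)=0$ and $|g|\le V$,

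$$
\mathbb E[B_i(\tau)\mid x_i]=\frac12+\frac{\tilde R_{x_i}(\tau)}{2V}.\tag{9}
$$

Introduce $B_{n+1}$ as before. Now $N(1)\sim\mathrm{Bin}(n+1,\frac12)$ and $q>\frac12$, so

$$
\mathbb E\max\{k,N(1)\}\le q(n+1)+\mathbb E\Big(N(1)-\frac{n+1}2\Big)_+\le q(n+1)+\frac{\sqrt{n+1}}4.
$$

Lemma A.1 and (9) yield $\mathbb E\tilde R_{x_{n+1}}(\hat\tau)\le\alpha'+V/(2\sqrt{n+1})$. Adding the bias $2\rho^d$ proves (1).

*Step 2: Slack for a given degree.* If $\hat\tau>0$, then $n^{-1}\sum_{i\le n}B_i(\hat\tau)\ge q-1/n$. By (9) and $R_x\ge\tilde R_x$, we get $R(\hat\tau)\ge\alpha'-2V(1/n+\Gamma)$. Each path has at most $M$ jumps, so Lemma A.2 gives

$$
\mathrm{Slack}\le2\rho^d+CV\sqrt{\Lambda/n}.\tag{10}
$$

*Step 3: The chosen degree.* The claim is trivial if $n'=1$, so let $n'=n/\Lambda^4$. Since $\rho\le e^{-2\sqrt\beta}$,

$$
\rho^d\le\rho^{D(n')}+e^{-2\Lambda}\le\mathcal E(n').
$$

For $j\le d$ we have $j^2/M\le2MI(j/M)\le\log n'\le\Lambda$. The map $j\mapsto\rho^je^{MI(j/M)}$ is log-convex. On $[0,d]$ it is therefore at most the larger of its endpoint values, and hence at most $1+\rho^d\sqrt{n'}$. Also $d\sqrt\beta\le2\Lambda$. Applying Lemma A.4 to (5) gives

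$$
V\le C\Lambda^{3/2}\big(1+\rho^d\sqrt{n'}\big).
$$

Substituting in (10) gives $\mathrm{Slack}\le C(\rho^d+1/\sqrt{n'})\le C\,\mathcal E(n')$. ∎

### A.3 Proof of Theorem 3.3 (Lower Bounds)

Each probability measure $\nu$ on $[0,1]$ defines an instance as follows. The prompts are i.i.d., and each carries an unobserved $b\sim\nu$. Every model completion has loss $1$. Its score is uniform on $[\frac12,1]$ with probability $b$, and uniform on $[0,\frac12)$ otherwise.

On this instance $R$ is non-increasing, $R(0)=1-\beta>\alpha$, and $R(\frac12)=\int f\,d\nu$. Given the bits $\mathbf 1\{S\ge\frac12\}$, the law of the observations does not depend on $\nu$. Any rule is thus a randomized function of these bits.

**Lemma A.5 (Two instances).** *Suppose $\int f\,d\nu_\pm=\alpha\pm\Delta$ with $\Delta>0$. Let $\mathbb P_\pm$ be the laws of the observations of a valid rule on the two instances. If $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le3/4$, then the rule has slack at least $\Delta/8$ on one of them.*

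*Proof.* Since $R(0)>\alpha$, the slack equals $\mathbb E(\alpha-R(\hat\tau))_+$. By validity, this is at least $\mathbb E(R(\hat\tau)-\alpha)_+$. Monotonicity of $R$ then gives

$$
\mathrm{Slack}_+\ge\Delta\,\mathbb P_+(\hat\tau\le\tfrac12),\qquad\mathrm{Slack}_-\ge\Delta\,\mathbb P_-(\hat\tau>\tfrac12).
$$

The two probabilities sum to at least $1-\mathrm{TV}\ge1/4$. ∎

**Lemma A.6 (A nearly invisible perturbation).** *For every integer $d\ge1$ and every $\theta\ge0$, there are a signed measure $\sigma$ and a positive measure $\eta$ on $[0,1]$ such that $|\sigma|$ and $\eta$ have mass at most one, $\sigma([0,1])=0$, and*

$$
\int f\,d\sigma=\frac{1-\beta}4\,\rho^{d-1},\qquad\Big|\int w_m\,d\sigma\Big|\le e^{-d\theta}(\cosh\theta)^M\int w_m\,d\eta\quad(0\le m\le M).
$$

*Proof.* Write $\langle F\rangle_r$ for the average of $F$ over the circle $|z|=r$. Define

$$
b(z)=-\frac{(1-z)^2}{4z},\qquad\Psi(z)=\frac{1-\rho^2}{(1-\rho z)^2}=(1-\rho^2)\sum_{l\ge0}(l+1)\rho^lz^l.
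$$

Then $b(e^{\mathrm i\phi})=(1-\cos\phi)/2$. By Parseval's identity, $\langle|\Psi|\rangle_r=(1-\rho^2)/(1-\rho^2r^2)\le1$ for $r\le1$.

Define $\sigma$ by $\int F\,d\sigma=-\mathrm{Re}\,\langle F(b(z))\,z^d\Psi(z)\rangle_1$ for real functions $F$. It has total mass zero, and $|\sigma|$ has mass at most one. By (7),

$$
\int f\,d\sigma=\sqrt\beta\,(1-\rho^2)\sum_{l\ge0}(l+1)\rho^{d+2l}=\frac{\rho^d}{(1+\rho)^2}=\frac{1-\beta}4\,\rho^{d-1}.
$$

The function $w_m(b(z))z^d\Psi(z)$ is holomorphic on $0<|z|<1/\rho$. Its circle average is therefore unchanged when we move to radius $r=e^{-\theta}$. On that circle,

$$
|b(z)|+|1-b(z)|=\frac{|1-z|^2+|1+z|^2}{4r}=\cosh\theta.
$$

So $\tilde b(z)=|b(z)|/\cosh\theta$ lies in $[0,1]$, and $|w_m(b(z))|=(\cosh\theta)^M\,w_m(\tilde b(z))$. The last claim follows from the triangle inequality, with $\eta$ defined by $\int F\,d\eta=\langle F(\tilde b(z))\,|\Psi(z)|\rangle_r$. ∎

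**Main proof of Theorem 3.3.** Put $\omega=\min\{\alpha,1-\alpha\}/2$. We use Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$. In Steps 1 and 2, $c_\alpha$ is taken small enough that $\Delta\le\omega/2$ and the total divergence is at most $1$. Then $\mathrm{TV}\le1/\sqrt2<3/4$, and Lemma A.5 applies.

*Step 1: Prompts.* Let $\Delta=c_\alpha/\sqrt n$, and let $\nu_\pm$ be Bernoulli with mean $(\alpha\pm\Delta)/(1-\beta)$. Then $\int f\,d\nu_\pm=\alpha\pm\Delta$. Both means lie in $[\frac{3\alpha}4,\frac{1+3\alpha}{2+2\alpha}]\subset(0,1)$. Even if the $n$ hidden values of $b$ are revealed, the divergence is at most $C_\alpha n\Delta^2$. The worst-case slack is thus at least $c_\alpha/\sqrt n$, however many particles are drawn.

*Step 2: Generations.* Let $\Delta=c_\alpha/\sqrt{1+\beta T}$, and let $\nu_\pm$ be the point masses at

$$
b_\pm=\lambda\,\frac{\alpha\pm\Delta}{1-\alpha\mp\Delta}.
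$$

Then $f(b_\pm)=\alpha\pm\Delta$. Since $\lambda\le(1-\alpha)/(1+\alpha)$, we have $\lambda\alpha/2\le b_-<b_+\le2/3$ and $b_+-b_-\le C_\alpha\lambda\Delta$. Whichever prompts are queried, the observed bits are i.i.d. Bernoulli$(b_\pm)$. By the chain rule for the stopped sequence, and since $\lambda\le2\beta$,

$$
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le T\,\frac{(b_+-b_-)^2}{b_-(1-b_-)}\le C_\alpha\,\beta T\Delta^2.
$$

Together with Step 1, this proves (a).

*Step 3: A fixed budget.* We may reveal all $M$ particles of each prompt. The $n$ counts $K_i(\frac12)$ are then sufficient.

Take $d=D(n)+1$. The infimum of $e^{-d\theta}(\cosh\theta)^M$ over $\theta\ge0$ equals $e^{-MI(d/M)}<n^{-1/2}$ if $d\le M$, and equals zero if $d=M+1$. Choose $\theta$ for which this expression is at most $n^{-1/2}$, and take $\sigma,\eta$ from Lemma A.6.

Let $\pi$ be a probability measure with $\pi\ge(|\sigma|+\eta)/2$. Since $\omega\le\alpha\le(1-\omega)(1-\beta)$, continuity gives a $b_0\in[0,1]$ for which

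$$
\nu_0=\omega\pi+(1-\omega)\delta_{b_0}\quad\text{satisfies}\quad\int f\,d\nu_0=\alpha.
$$

Set $\nu_\pm=\nu_0\pm\omega\sigma/4$. These are probability measures because $\nu_0\ge\omega|\sigma|/2$. They satisfy $\int f\,d\nu_\pm=\alpha\pm\Delta$ with $\Delta\ge\omega\rho^{D(n)}/32$.

Let $P_0,P_\pm$ be the corresponding laws of one count. Since $\nu_0\ge\omega\eta/2$, for every $m$ we have

$$
|P_\pm(m)-P_0(m)|\le\frac{\omega}{4\sqrt n}\int w_m\,d\eta\le\frac{P_0(m)}{2\sqrt n}.
$$

Hence $\chi^2(P_\pm\|P_0)\le1/(4n)$, and so $\mathrm{KL}(P_\pm^{\otimes n}\|P_0^{\otimes n})\le1/4$. It follows that $\mathrm{TV}(P_+^{\otimes n},P_-^{\otimes n})\le2/\sqrt8<3/4$. Lemma A.5 gives worst-case slack at least $c_\alpha\rho^{D(n)}$. Together with Step 1, this proves (b). ∎

### A.4 Proof of Corollary 3.4

(a) For fixed $M$ we have $n'\to\infty$ as $n\to\infty$. Since $I(1)=\log2$, once $n'\ge\max\{4^M,\rho^{-2M}\}$ we have $D(n)=D(n')=M$ and $\rho^M\le\mathcal E(n)\le\mathcal E(n')\le2\rho^M$. Now apply (6).

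(b) The assumptions give $\log n'\sim\log n$ and $\log(1/\rho)\sim2\sqrt\beta$. Also $\sqrt{M\log n}$ tends to infinity and is $o(M)$, so the expansion of $I$ at zero gives $D(n)\sim D(n')\sim\sqrt{M\log n}$. Both $\log(1/\mathcal E(n))$ and $\log(1/\mathcal E(n'))$ therefore equal

$$
(1+o(1))\min\big\{\tfrac12\log n,\ 2\sqrt{M\beta\log n}\big\}+O(1).
$$

The minimum diverges, so it absorbs the $O(1)$ term and the constants in (6). ∎
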